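# The Readout Cost of Following a Well-Conditioned Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum interior point method of Kerenidis and Prakash performs tomography in each of about $\sqrt n$ iterations. This accounts for the factors $n^{2.5}$ for SDPs and $n^{1.5}$ for LPs in its running time. We determine how far these exponents can be lowered by methods that keep a classical iterate within constant Frobenius distance of the central path.

Suppose that the dual matrices on the path have condition number at most $\kappa$, in the sense of Kerenidis and Prakash, for a large fixed $\kappa$. Then the number of qubits that must be read out while the duality gap falls by a factor of at most two is, in the worst case,
$$n^{5/2-\Theta(\log^2\kappa/\kappa)}\ \text{ for SDPs},\qquad n^{3/2-\Theta(\log^2\kappa/\kappa)}\ \text{ for LPs}.$$
The lower bound allows any linear system solver, tomography procedure and preprocessing. So for these methods the exponents $2.5$ and $1.5$ are optimal as soon as $\kappa$ is unbounded, however slowly it grows. We also show that the predictor–corrector method with exact recentering takes $n^{1/2-\Theta(\log^2\kappa/\kappa)}$ iterations on such paths in the worst case.

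## 1 Introduction

A semidefinite program (SDP) is specified by symmetric $n\times n$ matrices $A^{(1)},\dots,A^{(m)},B$ and a vector $c\in\mathbb R^m$. The program and its dual are
$$\min\Big\{c^tx\ \Big|\ S=\sum_k x_kA^{(k)}-B\succeq0\Big\},\qquad \max\big\{\mathrm{Tr}(BY)\ \big|\ Y\succeq0,\ \mathrm{Tr}(A^{(k)}Y)=c_k\big\}.$$
For a linear program (LP) all matrices are diagonal. We write $D$ for the dimension of the space of matrices, so $D=n(n+1)/2$ for SDPs and $D=n$ for LPs. Interior point methods follow the central path, the curve of feasible points $(x_\nu,S_\nu,Y_\nu)$ with $S_\nu Y_\nu=\nu I$. The duality gap at such a point is $n\nu$.

Kerenidis and Prakash [KP18] prepare each Newton step as a quantum state and recover it by tomography. Their stated running time for SDPs is $\widetilde O(n^{2.5}\mu\kappa^3\xi^{-2}\log(1/\epsilon))$, with $n^{1.5}$ in place of $n^{2.5}$ for LPs. Here $\mu$ normalizes a block encoding, $\xi$ and $\epsilon$ are accuracies, and $\kappa$ bounds the condition numbers of $Y\oplus Y^{-1}$ and of the Newton matrix. Later work improved the tomography [ACGN23], kept the iterates feasible [ANTZ23, HJSTZ22], and added iterative refinement [MWSHT25]. When $m=\Theta(D)$, these methods still read out about $D\sqrt n$ numbers to halve the gap.

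One tomography needs about $D$ state preparations [ACGN23], and recent assessments of quantum interior point methods charge this cost for each Newton system [Bin26, KT26]. This does not show that $\sqrt n$ Newton steps cost $\sqrt n$ times as much as one. The steps lie along a single analytic curve, so extrapolating from earlier steps might leave very little to be measured. The query lower bounds of [AGGW17, AG23] do not settle the question, because they count accesses to the raw input and a call to a solver can make many of those. The saving looks most plausible when $\kappa$ is small, which is the regime in which [KP18] obtain a speedup.

There are also classical lower bounds on the number of iterations. Todd and Ye [TY96] prove $\Omega(n^{1/3})$ for a class of long-step methods, and Mut and Terlaky [MT14] prove $n^{1/2-\epsilon}$ for a predictor–corrector method. Exponential bounds hold over very long stretches of the path [ABGJ18]. To our knowledge, none of these constructions keeps $\kappa$ bounded or measures the information in the path. In the other direction, Vladu [Vla25] shows that $\widetilde O(n^{1/3})$ iterations suffice for certain problems with M-matrices.

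We use the following model.

**Definition 1.1.** An *instance* is a strictly feasible primal–dual pair with orthonormal $A^{(k)}$, together with an interval $[\nu_1,1]$ where $\nu_1\ge1/2$. It is *$\kappa$-conditioned* if $Y_\nu\oplus Y_\nu^{-1}$ has condition number at most $\kappa$ throughout this interval. Equivalently, the eigenvalues of $Y_\nu$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

**Definition 1.2.** An algorithm is given $B$, $\nu_1$ and the central point for $\nu=1$. It learns everything else through *calls*. In a call it submits a classical request of any length and a register of qubits. The register is returned after passing through a quantum channel that may depend arbitrarily on the request and the instance. The *readout cost* is the total number of qubits returned.

The algorithm *$r$-tracks* the path if it outputs a classical description of a function that is within distance $r$ of $Y_\nu$ for all $\nu\in[\nu_1,1]$. It may instead choose in advance to approximate $S_\nu$ or $x_\nu$. Distances are Frobenius or Euclidean.

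A QRAM query with logarithmic word size is a call of cost $O(\log n)$, after any preprocessing. So is a use of a unitary that prepares a Newton step, or of its inverse or controlled version. Classical linear algebra on the input, such as computing residuals or preconditioners, can be moved inside the calls. The model therefore includes any method whose updates to $x$ are obtained from readout.

### 1.1 Our techniques and results

Our main result is a lower bound.

**Theorem 1.3.** There are absolute constants $C_0,\kappa_0$ such that the following holds for both SDPs and LPs. Fix $\kappa\ge\kappa_0$ and let $\gamma=C_0\log^2\kappa/\kappa$. Let $n$ be sufficiently large and $1\le r\le n^{1/2-\gamma}$. An algorithm that $r$-tracks every $\kappa$-conditioned instance with $m=\lfloor D/2\rfloor$, with probability at least $1/2$, has readout cost at least
$$D\,n^{1/2-\gamma}/r.$$

For comparison, a single point of such a path can be described with $O(D\log n)$ bits. The loss $\gamma$ in the exponent is of the correct order.

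**Theorem 1.4.** Fix $\kappa\ge1$ and let $\delta=\log^2(2\kappa)/(90\kappa)$. On every $\kappa$-conditioned instance, the predictor–corrector method with exact recentering reaches $\nu_1$ in $O(n^{1/2-\delta})$ iterations. The path can be $1$-tracked with readout cost $O(D\,n^{1/2-\delta}\log n)$.

By Lemmas 3.1 and 3.2 below, a feasible short-step method in the Frobenius neighborhood used by [KP18] tracks the path with $r=O(1)$. So does an adaptive or higher-order method whose arcs stay in that neighborhood. The same holds for well-conditioned iterates that violate the constraints by $O(1)$, as in the absolute-error version of [KP18]. For all these methods Theorem 1.3 gives $n^{2.5-o(1)}$ for SDPs and $n^{1.5-o(1)}$ for LPs whenever $\kappa\to\infty$. The relative-error version of [KP18] permits a violation of $\widetilde O(n^{1/4})$, and at that tolerance our exponents are smaller by $1/4$. The theorem does not apply to algorithms that produce only the final point.

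Both theorems come from one identity relating any two central points. The identity is standard; see for instance [VY96]. We observe that, up to a constant factor in $n$, any $O(\sqrt n)$ points satisfying it can be placed on a central path with negligible error. So we can design the path first and the program afterwards.

The identity acts as a budget for the motion of the path. In Fourier terms, an eigenvalue that oscillates within a factor $\kappa$ spends budget at some frequencies and returns budget at higher ones. We chain such oscillations, losing only a fraction $O(\log^2\kappa/\kappa)$ each time the frequency doubles. The budget that reaches the top frequency moves the path through $n^{1/2-\gamma}$ orthogonal directions. We choose these at random, so each carries $\Omega(D)$ bits. Using successively faster oscillations to meet a metric constraint is reminiscent of Nash's embedding method [Nas54]. For the upper bound, a majorization inequality shows that the loss at each doubling is unavoidable.

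Section 2 contains preliminaries and Section 3 treats the central path. The oscillations are constructed in Section 4. Theorems 1.3 and 1.4 are proved in Sections 5 and 6.

## 2 Preliminaries

Let $\mathcal S_p$ be the space of symmetric $p\times p$ matrices in the SDP case and of diagonal ones in the LP case. All arguments apply to both. We use the trace inner product, and write $\|\cdot\|$ for the spectral norm of a matrix and $\|\cdot\|_4$ for the Schatten or vector 4-norm. Implied constants may depend on $\kappa$ unless they are called absolute. Throughout,
$$h(x)=e^x+e^{-x}-2.$$

### 2.1 Linear algebra

For $P,P'\succ0$ let $\ell(P,P')$ be the vector of logarithms of the eigenvalues of $P^{-1}P'$, in decreasing order. The next fact is Horn's inequality for the singular values of a product [Bha97].

**Fact 2.1.** The vector $\ell(P,P'')$ is majorized by $\ell(P,P')+\ell(P',P'')$. In particular, $\|\ell(\cdot,\cdot)\|_4$ satisfies the triangle inequality.

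**Fact 2.2** (see [Ver18]). A uniformly random element of $\mathcal S_p$ of Frobenius norm one has spectral norm $O(\sqrt{\log p/p})$ with probability at least $1-p^{-2}$.

**Lemma 2.3.** Let $p_1,\dots,p_K\in\mathbb R^d$ with $K\le d/2$, each at distance at least $2\rho$ from the span of its predecessors. Let $\mathcal O$ be a Haar random orthogonal map. For any fixed $q_1,\dots,q_K$,
$$\Pr\big[\,\|\mathcal Op_j-q_j\|\le\rho\text{ for all }j\,\big]\le e^{-Kd/6}.$$

*Proof.* Given the earlier images, $\mathcal Op_j$ is uniform on a sphere of radius at least $2\rho$ in an affine subspace of dimension at least $d/2$. A ball of radius $\rho$ meets this sphere inside a cap of angular radius $\pi/6$. Such a cap has measure at most $e^{-3d/16}$ [Bal97, Lemma 2.2]. ∎

### 2.2 Quantum procedures

We need a simple form of the Nayak–Salzman bound [NS06].

**Lemma 2.4.** Consider a random instance for which the data given to the algorithm are fixed. Suppose every fixed output is correct with probability at most $p$. Then an algorithm of readout cost $Q$ is correct with probability at most $4^Qp$.

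*Proof.* The Choi matrix of a channel $\Phi$ on $q$ qubits is at most $2^qI$. That of the completely depolarizing channel $\Phi_0$ is $2^{-q}I$. Hence $4^q\Phi_0-\Phi$ is completely positive. So any sequence of requests and final output is at most $4^Q$ times as likely as it would be if every call applied $\Phi_0$. In that case the output is independent of the instance. ∎

## 3 The central path

Let $L$ be the span of the $A^{(k)}$ and let $C$ be dual feasible. The linear constraints read $S\in L-B$ and $Y\in L^\perp+C$. As in [KP18], proximity to the path is measured by
$$d(S,Y,\nu)=\|I-\nu^{-1}S^{1/2}YS^{1/2}\|_F.$$
This is symmetric in $S$ and $Y$. It is invariant under the scalings $(S,Y)\mapsto(PSP^t,P^{-t}YP^{-1})$, as is $\ell$. We parametrize the path by $s$, with
$$\tau=e^{-s},\qquad \nu=\tau^2,\qquad Y_\nu=\tau W_s,\qquad S_\nu=\tau W_s^{-1}.$$

**Lemma 3.1.** If $\ell=\ell(W_s,W_{s'})$, then $\sum_ih(\ell_i)=n\,h(s-s')$.

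*Proof.* Expand $\langle S_\nu-S_{\nu'},Y_\nu-Y_{\nu'}\rangle=0$ and divide by $\tau\tau'$. ∎

**Lemma 3.2.** Let $S,Y\succ0$ and $d(S,Y,\nu)\le\eta<1$.

1. If $(S,Y)$ is feasible, then $\|S_\nu^{-1/2}SS_\nu^{-1/2}-I\|_F\le\eta/(1-\eta)^2$, and likewise for $Y$.
2. Suppose $S,Y$ are within distance $\xi$ of their affine spaces, and $S,Y,S_\nu,Y_\nu$ and their inverses have spectral norm $O(1)$. Then $\|S-S_\nu\|_F+\|Y-Y_\nu\|_F=O(\eta+\xi)$.

*Proof.* Write $Y=\nu S^{-1/2}(I+E)S^{-1/2}$ with $\|E\|_F\le\eta$.

For part 1, scale so that $S_\nu=Y_\nu=I$ and $\nu=1$, and put $g=\mathrm{Tr}(S+S^{-1}-2I)$. The scalar inequality $|e^x-1|\le\sqrt{h(x)}+h(x)$ gives $\|S^{\pm1}-I\|_F\le\sqrt g+g$. The equation $\langle S-I,Y-I\rangle=0$ says that $g=\mathrm{Tr}((I-S^{-1})E)$, so $g\le\eta(\sqrt g+g)$. Thus $\sqrt g\le\eta/(1-\eta)$, which gives the claim.

For part 2, let $\Delta S=S-S_\nu$ and $\Delta Y=Y-Y_\nu$. Then $\Delta Y=-\nu S^{-1}\Delta S\,S_\nu^{-1}+O(\eta)$ in Frobenius norm. Consequently
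$$\Omega(\|\Delta S\|_F^2)-O(\eta\|\Delta S\|_F)\le-\langle\Delta S,\Delta Y\rangle\le\xi(\|\Delta S\|_F+\|\Delta Y\|_F)+\xi^2 .$$
Since $\|\Delta Y\|_F=O(\|\Delta S\|_F+\eta)$, the claim follows. ∎

We next prove a converse to Lemma 3.1. For $U,U'\in\mathcal S_N$ define
$$H(U,U')=\mathrm{Tr}(e^{-U}e^{U'}+e^{U}e^{-U'})-2N=\|\sinh U-\sinh U'\|_F^2-\|\cosh U-\cosh U'\|_F^2.\tag{1}$$
This quantity is nonnegative and additive over diagonal blocks.

**Lemma 3.3.** Let $0=s_0<\dots<s_G\le\frac12\log2$ and $U_0,\dots,U_G\in\mathcal S_N$, where $2N+2G\le n$ and $n$ is large. Suppose that
$$H(U_i,U_j)=N\,h(s_i-s_j)+O(n^{-10})\quad\text{for all }i,j.$$
Put $\tau_i=e^{-s_i}$. There is an instance with $m=\lfloor D/2\rfloor$ and strictly feasible pairs $(\mathbf S_i,\mathbf Y_i)$ such that:

1. $d(\mathbf S_i,\mathbf Y_i,\tau_i^2)=O(n^{-2})$.
2. The leading blocks of $\mathbf S_i$ and $\mathbf Y_i$ are $\tau_i(e^{-U_i}\oplus e^{U_i})$ and $\tau_i(e^{U_i}\oplus e^{-U_i})$.
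3. $B=-\mathbf S_0$, and $(\mathbf S_0,\mathbf Y_0)$ is exactly central and depends only on $U_0$.

*Proof.* Start with the blocks in item 2. This doubling is the usual way to make a program self-dual. Let
$$\pi_{ij}=\langle\tau_ie^{-U_i}-\tau_je^{-U_j},\ \tau_ie^{U_i}-\tau_je^{U_j}\rangle=\tau_i\tau_j\big(Nh(s_i-s_j)-H(U_i,U_j)\big).$$
The leading blocks contribute $\varepsilon_{ij}:=\pi_{i0}+\pi_{j0}-\pi_{ij}=O(n^{-10})$ to $\langle\mathbf S_i-\mathbf S_0,\mathbf Y_j-\mathbf Y_0\rangle$. Note that $\varepsilon_{i0}=0$.

Append $2G$ diagonal entries indexed by $(k,\pm)$ for $1\le k\le G$. Their values are $\tau_i^2\pm n^{-2}\mathbf 1_{k=i}$ in $\mathbf S_i$ and $1\mp n^2\varepsilon_{kj}/2$ in $\mathbf Y_j$. They contribute exactly $-\varepsilon_{ij}$. Pad to size $n$ with entries $\tau_i^2$ in $\mathbf S_i$ and $1$ in $\mathbf Y_i$, which contribute nothing.

The spans of the $\mathbf S_i-\mathbf S_0$ and of the $\mathbf Y_j-\mathbf Y_0$ are now orthogonal, and each has dimension at most $G$. Choose $L$ of dimension $m$ containing the first and orthogonal to the second. Take any orthonormal basis of $L$, and set $B=-\mathbf S_0$ and $c_k=\langle A^{(k)},\mathbf Y_0\rangle$. The three properties follow by inspection. ∎

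## 4 A cascade of oscillations

We fix the parameters for Theorem 1.3:
$$a=\tfrac12\log(\kappa/2),\quad M=\lceil n^{\gamma/100}\rceil,\quad N=\lfloor n/4\rfloor,\quad \beta=M^{-2},\quad R=N/M^5.$$
Define $\Lambda$ by $R=r^2M^8\Lambda^{2+\gamma}$, and let $K=\lfloor\Lambda/\pi\rfloor$. We take $\kappa_0$ large enough that $\gamma\le1/10$. For large $n$,
$$n^{\gamma/2}\le n^{1/2-\gamma/2}/r\le K\le\sqrt n/\pi.\tag{2}$$

We work with a clock $t\in[0,1]$, and later set $s=\beta t$. A *kernel* is a function of $(t,t')\in[0,1]^2$, and $\Delta$ denotes $t-t'$. For a curve $Z$ in a real Hilbert space let $[Z]=\|Z(t)-Z(t')\|^2$. Such kernels are called *Euclidean*. They are closed under sums and positive integrals. Complex spaces are regarded as real ones.

A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in $t,t'$. We write $P\succcurlyeq P'$ if $P-P'$ is a Euclidean kernel plus a negligible one. The parallelogram law gives $[Z+Z']\preccurlyeq2[Z]+2[Z']$.

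Let $z(t)\in L^2[0,\Lambda]$ be the function $\omega\mapsto\Lambda^{-1/2}e^{i\omega t}$. Then $\langle z(t),z(t')\rangle=\sin(\Lambda\Delta)/(\Lambda\Delta)$. So the vectors $z(t_j)$ are orthonormal, where $t_j=j\pi/\Lambda$ and $0\le j\le K$. The main claim of this section is that bounded oscillations can free enough of the budget to pay for $z$.

**Theorem 4.1.** There is a curve $U^{(1)}(t)$ of diagonal matrices of size at most $N/4$, with entries in $[-a,a]$, such that
$$N\,h(\beta\Delta)-H\big(U^{(1)}(t),U^{(1)}(t')\big)\ \succcurlyeq\ (rM)^2[z].$$

### 4.1 Two profiles

The entries of $U^{(1)}$ will have the form $u(x+\lambda t)$ for real Schwartz functions $u$. All translates of $u$ together produce the kernel
$$k_u(\Delta)=\int_{\mathbb R}h\big(u(x+\Delta)-u(x)\big)\,dx.$$
Put $f=\sinh u$ and $g=\cosh u-1$, and let $E_\omega(\Delta)=(2-2\cos\omega\Delta)/\omega^2$. This kernel is Euclidean and at most $\Delta^2$. By (1) and Plancherel's theorem,
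$$-k_u(\Delta)=\int_0^\infty J_u(x)E_x(\Delta)\,dx,\qquad J_u(x)=\frac{x^2}{\pi}\big(|\hat g(x)|^2-|\hat f(x)|^2\big).\tag{3}$$
The function $J_u$ is bounded and rapidly decreasing. Budget is spent where it is negative and returned where it is positive. Our first profile moves budget to higher frequencies efficiently.

**Lemma 4.2.** For suitable absolute $C_0,\kappa_0$, there is a Schwartz function $u$ with $|u|\le a$ such that $\int_0^\infty x^pJ_u(x)\,dx>0$ for all $p\in[\gamma,3/2]$.

*Proof.* Fix a smooth compactly supported $u_0$ with $|u_0|\le1$ that equals $1$ on $[1,2]$ and $-1$ on $[3,4]$. Let $u=au_0$. Letting $\Delta\to0$ in (3) shows that $\int J_u=-\int u'^2$. For $0<p<2$, rescaling gives $\int_0^\infty(\Delta^2-E_x(\Delta))\Delta^{-3-p}d\Delta=b_px^p$ with $b_p>0$. Therefore
$$b_p\int_0^\infty x^pJ_u(x)\,dx=\int_0^\infty\Big(k_u(\Delta)-\Delta^2\!\int u'^2\Big)\Delta^{-3-p}\,d\Delta.$$
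All constants in the rest of this proof are absolute. Since $h(y)\ge y^2$, the bracket is at least $-O(a^2\min(\Delta^4,\Delta^2))$. For $\Delta\in[2,5/2]$, the points $x\in[1,3/2]$ give $k_u(\Delta)\ge h(2a)/2=\Omega(\kappa)$. So for $p\le3/2$ the integral is at least $\Omega(\kappa)-O(a^2/p)$. This is positive when $p\ge C_0\log^2\kappa/\kappa$. ∎

The second profile spends nothing at high frequencies, which allows the cascade to stop.

**Lemma 4.3.** There are a Schwartz function $v$ and constants $x_1>1$, $c_1>0$, all independent of $\kappa$, such that $J_v\ge0$ on $[1,\infty)$ and
$$\int_y^{y'}xJ_v(x)\,dx\ge c_1\qquad\text{whenever }0\le y\le1\text{ and }y'\ge x_1.$$

*Proof.* Take a real odd Schwartz function $f_0$ with $f_0'(0)\ne0$ and Fourier support in $[-1,1]$. Let $\sinh v=f=Af_0$ for a number $A>0$. Then $J_v\ge0$ on $[1,\infty)$.

As $A\to\infty$ we have $g/A\to|f_0|$ in $L^1$. The function $|f_0|$ has a corner at $0$, so it is not in the Sobolev space $H^{3/2}$. By Fatou's lemma, $A^{-2}\int_1^\infty x^3|\hat g|^2\to\infty$. Meanwhile $A^{-2}\int_0^1x^3|\hat f|^2$ is constant. Fix $A$ and $x_1$ with $\int_1^{x_1}x^3|\hat g|^2>\int_0^1x^3|\hat f|^2$, and let $\pi c_1$ be the difference. ∎

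We enlarge $\kappa_0$ so that $a\ge\max(1,\sup|v|)$.

### 4.2 Proof of Theorem 4.1

We first superpose the profiles over a continuum of speeds $\lambda$. For small constants $\zeta,\theta\in(0,1)$ let
$$w(\lambda)=\lambda^{-\gamma}\big(1+(\lambda/\Lambda)^\zeta\big)^{-(3/2-\gamma)/\zeta},$$
$$w_1=w\cdot\mathbf 1_{[1/M,\ \Lambda M]},\qquad w_2(\lambda)=\theta\Lambda^{1-\gamma}\lambda^{-1}\,\mathbf 1_{[\Lambda,\ \Lambda M^2]}(\lambda).$$
The function $w$ is decreasing and at most $\Lambda^{-\gamma}(\Lambda/\lambda)^{3/2}$. It is $\Theta(\lambda^{-\gamma})$ for $\lambda\le x_1\Lambda$. Both $w_1$ and $w_2$ are at most $M^\gamma$. Define
$$k(\Delta)=\int_0^\infty\frac{w_1(\lambda)k_u(\lambda\Delta)+w_2(\lambda)k_v(\lambda\Delta)}{\lambda^2}\,\frac{d\lambda}{\lambda}.\tag{4}$$
Since $\lambda^{-2}E_x(\lambda\Delta)=E_{\lambda x}(\Delta)$, equation (3) gives $-k=\int_0^\infty(\rho_1+\rho_2)E_\omega\,d\omega/\omega$, where
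$$\rho_1(\omega)=\int_0^\infty w_1(\omega/x)J_u(x)\,dx,\qquad\rho_2(\omega)=\int_0^\infty w_2(\omega/x)J_v(x)\,dx.$$

**Lemma 4.4.** The constants $\zeta,\theta$ and further constants $c_2>0$, $x_2\ge1$ can be chosen so that, for large $n$, the function $\rho=\rho_1+\rho_2$ satisfies:

1. $\rho\ge c_2w$ on $[x_2/M,\ \Lambda M^2]$.
2. $\int_{\Lambda M^2}^\infty\max(-\rho,0)\,d\omega/\omega$ is negligible.
3. $\int_0^{x_2/M}|\rho|\,d\omega/\omega=O(M^\gamma)$.

*Proof.* The local exponent $p(\lambda)=-d\log w/d\log\lambda$ lies in $[\gamma,3/2]$ and is $\zeta$-Lipschitz in $\log\lambda$. Hence
$$\frac{w(\omega/x)}{w(\omega)}\le\max(1,x^{3/2}),\qquad\Big|\frac{w(\omega/x)}{w(\omega)}-x^{p(\omega)}\Big|\le\zeta\max(1,x^{3/2})\log^2x.\tag{5}$$
By Lemma 4.2 and compactness of $[\gamma,3/2]$, we can fix $\zeta$ and $c_2$ so that
$$\int_0^\infty w(\omega/x)J_u(x)\,dx\ge4c_2w(\omega)\qquad\text{for all }\omega>0.$$
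We pass from this integral to $\rho$ in three steps.

*Removing $\lambda<1/M$.* This removes the range $x>\omega M$. By (5), the change is at most $c_2w(\omega)$ when $\omega\ge x_2/M$, for a large constant $x_2$.

*Adding $\rho_2$.* For $\omega\le x_1\Lambda$ we have $|\rho_2|\le\theta\Lambda^{-\gamma}\int|J_v|\le c_2w(\omega)$ once $\theta$ is small. In general,
$$\rho_2(\omega)=\frac{\theta\Lambda^{1-\gamma}}{\omega}\int_{\omega/(\Lambda M^2)}^{\omega/\Lambda}xJ_v(x)\,dx.$$
By Lemma 4.3 this is at least $c_1\theta\Lambda^{1-\gamma}/\omega$ on $[x_1\Lambda,\Lambda M^2]$, and it is nonnegative for larger $\omega$.

*Removing $\lambda>\Lambda M$.* By (5) and monotonicity of $w$, the change is
$$O\big(w(\max(\omega,\Lambda M))\big)=O\big(M^{-1/2}\Lambda^{-\gamma}\min(1,\Lambda/\omega)\big).$$
For large $n$ this is at most $c_2w(\omega)$ when $\omega\le x_1\Lambda$, and at most $\rho_2(\omega)$ on $[x_1\Lambda,\Lambda M^2]$. This proves part 1.

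For $\omega>\Lambda M^2$ we have $-\rho\le|\rho_1|\le M^\gamma\int_{\omega/(\Lambda M)}^\infty|J_u|$. The rapid decay of $J_u$ gives part 2. Finally, $|\rho|\le M^\gamma\int_0^{\omega M}(|J_u|+|J_v|)=O(M^{1+\gamma}\omega)$, which gives part 3. ∎

The only significant deficit is at very low frequencies. We now pay for it from the original budget.

**Lemma 4.5.** $N\,h(\beta\Delta)-R\,k\succcurlyeq(rM)^2[z]$.

*Proof.* Let $\Gamma=\int_0^\Lambda(1+\omega)^{-1-\gamma}E_\omega\,d\omega$. We first show that
$$[\varphi]\preccurlyeq O(1)\,\Gamma\tag{6}$$
uniformly over functions $\varphi$ whose derivatives of each order are $O(1)$ on $[-1,2]$.

It suffices to treat real $\varphi$. Multiply $\varphi$ by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $[-1,2]$. Then $\hat\varphi$ decreases rapidly, so discarding the frequencies above $\Lambda$ changes $[\varphi]$ negligibly. Now $\Gamma=[Z]$ for the curve $Z(t):\omega\mapsto(1+\omega)^{-(1+\gamma)/2}(e^{i\omega t}-1)/\omega$ in $L^2[0,\Lambda]$. The truncated $\varphi$ is a constant plus $\langle b,Z(t)\rangle$, where
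$$\|b\|^2=\pi^{-2}\int_0^\Lambda|\hat\varphi|^2\omega^2(1+\omega)^{1+\gamma}\,d\omega=O(1).$$
Splitting $Z$ into its components parallel and orthogonal to $b$ proves (6).

Apply (6) to $(e^{i\omega t}-1-i\omega t)/\omega^2$ for $\omega\le1$, to $(\sinh\beta t-\beta t)/\beta^2$, and to $(\cosh\beta t-1)/\beta^2$. We obtain
$$E_\omega\preccurlyeq2\Delta^2+O(\omega^2)\Gamma,\qquad h(\beta\Delta)=[\sinh\beta t]-[\cosh\beta t]\succcurlyeq\tfrac12\beta^2\Delta^2-O(\beta^4)\Gamma.$$
By Lemma 4.4 there is a constant $c_3>0$ with
$$-k\succcurlyeq c_3\Gamma-\int_0^{x_2/M}\Big(c_3+\frac{|\rho|}{\omega}\Big)E_\omega\,d\omega\succcurlyeq c_3\Gamma-O(M^\gamma)\big(\Delta^2+M^{-2}\Gamma\big).$$
Since $N\beta^2=RM$ and $N\beta^4=R/M^3$, these combine to give $Nh(\beta\Delta)-Rk\succcurlyeq\frac12c_3R\,\Gamma$.

Finally, $(1+\omega)^{-1-\gamma}\omega^{-2}=\Omega(\Lambda^{-3-\gamma})$ on $[0,\Lambda]$. So $R\,\Gamma\succcurlyeq\Omega(R\Lambda^{-2-\gamma})[z]=\Omega(r^2M^8)[z]$. ∎

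It remains to replace $Rk$ by finitely many diagonal entries.

**Lemma 4.6.** Up to a negligible error, $Rk=H(U^{(1)}(t),U^{(1)}(t'))$ for a diagonal curve of size at most $N/4$ with entries in $[-a,a]$.

*Proof.* Treat the two terms of (4) separately. We describe the term with $u$ and $w_1$; the other is handled in the same way.

Split the range of $\log\lambda$ into panels of length $\Theta(1/M)$, and apply $j$-point Gauss–Legendre quadrature on each. The function $k_u$ is a constant plus a Schwartz function. So each derivative of the integrand with respect to $\log\lambda$ is $O(M^3)$, uniformly in $\Delta$. The total error in $Rk$ is $O(RM^{3-2j}\log n)$. Let $j$ tend to infinity with $n$, sufficiently slowly. Then this error is negligible, there are $M^{1+o(1)}$ nodes, and each node has weight $\alpha\ge M^{-3/2}$.

A node $\lambda$ contributes $\sigma k_u(\lambda\Delta)$, where $\sigma=R\alpha w_1(\lambda)\lambda^{-2}$. On their supports, both $w_1\lambda^{-2}$ and $w_2\lambda^{-2}$ are $\Omega(\Lambda^{-2-\gamma}M^{-6})$. Hence $\sigma=\Omega(M^{1/2})$. By Poisson summation, the contribution of the node differs negligibly from
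$$\sum_{x\in\sigma^{-1}\mathbb Z}h\big(u(x+\lambda t)-u(x+\lambda t')\big).$$
Here we use that each derivative of the summand in $x$ has $L^1$ norm $O(1)$, uniformly in $\lambda,t,t'$. The terms with $x\notin[-\lambda-M,M]$ have negligible sum. For each remaining $x$ we include the entry $u(x+\lambda t)$.

As $\lambda\ge1/M$, a node has at most $\sigma(\lambda+2M)+1\le3R\alpha M^{3+\gamma}+1$ entries. The weights $\alpha$ sum to $O(\log n)$. So the total size is $O(RM^{3+\gamma}\log n)\le N/4$. ∎

Lemmas 4.5 and 4.6 prove Theorem 4.1.

## 5 The lower bound

### 5.1 The hard instances

We use a grid consisting of $t_0,\dots,t_K$ and the multiples of $1/\lceil\sqrt n\rceil$ in $[0,1]$. It has at most $2\sqrt n$ points. On this grid we extend $U^{(1)}$ to a curve that satisfies the hypothesis of Lemma 3.3.

**The random block.** Let $p=\lfloor N/4\rfloor$. Identify the span of the grid values of $z$ isometrically with a subspace of $\mathcal S_p$. Let $\mathcal O$ be a Haar random orthogonal map of $\mathcal S_p$, and define $U^{(2)}$ by
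$$\sinh U^{(2)}(t)=X(t):=rM\,\mathcal O\big(z(t)-z(0)\big).$$
We have $rM=O(n^{1/2-\gamma/2})$. By Fact 2.2, with probability at least $1/2$ we have $\|X(t)\|\le1$ on the whole grid. We condition on this event.

The kernel of this block is $(rM)^2[z]-[\cosh U^{(2)}]$ by (1). By Theorem 4.1, the budget left after subtracting the kernels of $U^{(1)}$ and $U^{(2)}$ from $Nh(\beta\Delta)$ is a Euclidean kernel $[Z_1]$, up to a negligible error. Take $Z_1(0)=0$. Since $H\ge0$, we have $\|Z_1(t)\|^2\le2N/M^4$.

**Spending the remainder.** We add $T=\lceil600/\gamma\rceil$ diagonal blocks, each of size $N'=\lfloor N/(4T)\rfloor$. Suppose that $Z_i(0)=0$ and $\|Z_i(t)\|^2\le2N/M^4$. By Fact 2.2, some linear isometry maps the grid values $Z_i(t)$ to vectors $f_i(t)\in\mathbb R^{N'}$ whose entries have absolute value $O(\sqrt{\log n}/M^2)\le1/M$.

Add the block with diagonal $\operatorname{arcsinh}f_i(t)$, and set $Z_{i+1}=\sqrt{1+f_i^2}-1$ entrywise. By (1) the kernel of this block is $[Z_i]-[Z_{i+1}]$. Moreover $\|Z_{i+1}(t)\|\le\|Z_i(t)\|/M$. The kernels telescope and leave $[Z_{T+1}]=O(n^{-10})$.

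**The instance.** Let $U(t)$ be the direct sum of all the blocks, padded with zeros to size $N$. Then $\|U(t)\|\le a$, the matrix $U(0)$ does not depend on $\mathcal O$, and on the grid
$$H(U(t),U(t'))=Nh(\beta\Delta)+O(n^{-10}).$$
Apply Lemma 3.3 with $s=\beta t$, and set $\nu_1=e^{-2\beta}$. Choose the orthonormal basis $A^{(k)}$ of $L$ uniformly at random. We write $\mathbf S(t),\mathbf Y(t)$ for the pair at grid point $t$.

**Claim 5.1.** For large $n$ the instance is $\kappa$-conditioned. At each grid point the central pair is within distance $O(n^{-2})$ of $(\mathbf S(t),\mathbf Y(t))$.

*Proof.* The second statement follows from Lemma 3.2. Thus at grid points the eigenvalues of $Y_\nu$ lie in $[e^{-a},e^a]$, up to a factor $1+o(1)$. Every $s\in[0,\beta]$ is within $\beta/\sqrt n$ of a grid value $s'$. Lemma 3.1 then gives $\sum_ih(\ell_i)=O(\beta^2)=o(1)$, so $W_s$ and $W_{s'}$ agree up to a factor $1+o(1)$ in the semidefinite order. Since $e^a=\sqrt{\kappa/2}$, the claim follows. ∎

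### 5.2 Proof of Theorem 1.3

The data given to the algorithm do not depend on $\mathcal O$ or on the basis. The block $U^{(2)}$ occurs at two positions in $\mathbf Y(t)$, with opposite signs. Let $\Pi$ send a matrix to half the difference of its blocks at these positions. It is a linear contraction, and
$$\Pi\mathbf Y(t)=-\Pi\mathbf S(t)=e^{-\beta t}X(t).\tag{7}$$

Fix an output that approximates $Y_\nu$ or $S_\nu$. If it is correct, then by (7) and Claim 5.1 it determines each vector $\mathcal O(z(t_j)-z(0))$, $1\le j\le K$, to within $3/M$. Each $z(t_j)-z(0)$ is at distance at least $1$ from the span of its predecessors. By Lemma 2.3, and allowing a factor two for the conditioning, the output is correct with probability at most $2\exp(-K\dim\mathcal S_p/6)$.

Now fix an output that approximates $x_\nu$, and condition on everything except the basis. Up to $O(n^{-2})$, the vector $x_\nu$ at $t_j$ lists the coordinates of $\mathbf S(t_j)-\mathbf S(0)$ in a random orthonormal basis of $L$. By (7), each of these matrices is at distance at least $rM/2$ from the span of its predecessors. By Lemma 2.3 the output is correct with probability at most $e^{-Km/6}$.

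In both cases the probability is $e^{-\Omega(KD)}$. Lemma 2.4 gives $Q=\Omega(KD)$. By (2) this exceeds $Dn^{1/2-\gamma}/r$ for large $n$. ∎

The same instances limit predictors of any order.

**Corollary 5.2.** On these instances, let a curve consisting of $q$ polynomial pieces of degree $d$ pass within distance $r$ of every $Y_\nu$, $\nu\in[\nu_1,1]$. Then $q(d+1)\ge n^{1/2-\gamma}/r$.

*Proof.* Let $V$ be spanned by $\mathcal Oz(0)$ and the image of the curve under $\Pi$. Then $\dim V\le q(d+1)+1$. Each of the $K$ orthonormal vectors $\mathcal Oz(t_j)$ is within $3/M$ of $V$. So $\dim V\ge(1-9/M^2)K$, and (2) completes the proof. ∎

## 6 The upper bound

We analyze the predictor–corrector method of [MTY93] with exact recentering, whose step length is governed by the curvature of [SSZ91].

At a central point, scale so that $S=Y=\tau I$. Let $\mathcal R$ be the reflection that is $-1$ on the scaled $L$ and $+1$ on its complement, and let $V=\mathcal R(I)$. The predictor moves to the feasible pair
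$$\big(\tau((1-\theta)I+\theta V),\ \ \tau((1-\theta)I-\theta V)\big),\qquad\theta=\frac1{10\|V\|_4}.$$
We have $\theta\le1/10$ because $\|V\|_F=\sqrt n$. The pair is positive definite, and its proximity at $\nu'=(1-\theta)^2\nu$ is $\theta^2\|V\|_4^2/(1-\theta)^2\le0.02$. The corrector then moves to the central point for $\nu'$. The last step is shortened so that it ends at $\nu_1$.

Let $b=\log(2\kappa)$. For an interval $\mathcal I=[s,s']$ of the path put $\ell=\ell(W_s,W_{s'})$. All entries of $\ell$ lie in $[-b,b]$. Define
$$q(\mathcal I)=\sum_i\ell_i^4,\qquad F(\mathcal I)=\sum_i\big(h(\ell_i)-\ell_i^2\big),\qquad\Phi(\mathcal I)=q(\mathcal I)+6b^2F(\mathcal I).$$

**Lemma 6.1.** If $\mathcal I_1,\mathcal I_2$ are the two halves of $\mathcal I$, then $\Phi(\mathcal I_1)+\Phi(\mathcal I_2)\le\frac12(1-5\delta)\Phi(\mathcal I)$.

*Proof.* We use subscripts $1,2$ for the halves and write $g=\|\ell\|_2^2$. By Fact 2.1, $\ell/2$ is majorized by the average of the vectors of the two halves. The function $6b^2x^2-x^4$ is convex on $[-b,b]$. Summing it over the entries and rearranging gives
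$$q_1+q_2\le q/8+6b^2(g_1+g_2-g/2).$$
By Lemma 3.1, $g=nh(|\mathcal I|)-F$. Since $h(2x)\ge4h(x)$, it follows that $g_1+g_2-g/2\le F/2-F_1-F_2$. Therefore
$$\Phi_1+\Phi_2\le q/8+3b^2F=\Phi/2-3q/8.$$
The ratio $(h(x)-x^2)/x^4$ increases with $|x|$, so $F\le2\kappa q/b^4$. As $b^2\le1.1\kappa$, we get $\Phi\le13.1\,\kappa q/b^2$. Thus $3q/4\ge b^2\Phi/(18\kappa)=5\delta\Phi$. ∎

Call $\mathcal I$ *good* if $q(\mathcal I)\le10^{-4}/\kappa$.

**Lemma 6.2.** On a good interval $\mathcal I$, the chord joining the two end pairs, parametrized linearly in $\tau$, stays within distance $0.01$ of $S_\nu$ and $Y_\nu$. At most four iterations start in $\mathcal I$.

*Proof.* Scale so that $W$ equals $I$ at one end and $\mathrm{diag}(e^{\ell_i})$ at the other. Let $\tau_0,\tau_1$ be the end values and $\tau=(1-\lambda)\tau_0+\lambda\tau_1$. At the corresponding point of the chord, $SY$ has eigenvalues
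$$\tau^2+\lambda(1-\lambda)\tau_0\tau_1h(\ell_i).$$
Since $\tau^2\ge4\lambda(1-\lambda)\tau_0\tau_1$, we obtain $d(S,Y,\tau^2)\le\frac14\big(\sum_ih(\ell_i)^2\big)^{1/2}\le0.003/\sqrt\kappa$. The first statement follows from Lemma 3.2.

On the chord, $Y/\tau$ is a convex combination of the two end values of $W$. Its log-eigenvalues relative to either end therefore have 4-norm at most $\|\ell\|_4\le0.1$. By Lemma 3.2 and Fact 2.1, $\|\ell(W_s,W_{s'})\|_4\le0.11$ for every $s\in\mathcal I$ and either endpoint $s'$.

Choose the endpoint with $|s-s'|\ge|\mathcal I|/2$. Scale so that $W_s=I$ and $W_{s'}=e^U$. Then $\tau'e^{-U}-\tau I$ lies in the scaled $L$, and $\tau'e^U-\tau I$ lies in its complement. Applying $\mathcal R$ to their sum gives
$$(1-\tau/\tau')V=\sinh U-\mathcal R(\cosh U-I).$$
The right side has 4-norm at most $\|\sinh U\|_4+\|\cosh U-I\|_F\le0.12$. Also $|1-\tau/\tau'|\ge0.4|\mathcal I|$. Hence $\|V\|_4\le0.3/|\mathcal I|$, and a full step increases $s$ by at least $\theta\ge|\mathcal I|/3$. ∎

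*Proof of Theorem 1.4.* By Lemma 3.1 the whole interval has $\Phi=O(n)$. By Lemma 6.1 the dyadic intervals of depth $j$ have total potential $O(n2^{-j(1+5\delta)})$. The number of dyadic intervals that are not good is therefore at most
$$\sum_j\min\big(2^j,\ O(n2^{-j(1+5\delta)})\big)=O\big(n^{1/(2+5\delta)}\big)=O(n^{1/2-\delta}).$$
Bisecting until every piece is good gives a partition into $O(n^{1/2-\delta})$ good intervals. Lemma 6.2 now bounds the number of iterations. To track the path, use calls that return the endpoints of these intervals and their central points, with $O(\log n)$ bits per entry, and output the chords. ∎

We close with three remarks.

First, the predictor segments stay within distance $\sqrt\kappa$ of the path, so Corollary 5.2 applies to them. For large fixed $\kappa$, the worst-case iteration count is therefore $n^{1/2-\Theta(\log^2\kappa/\kappa)}$, for both SDPs and LPs.

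Second, the Newton matrix of [KP18] is also well conditioned along our paths. Its equations have the form $dS\,Y+S\,dY=P$ and $\langle A^{(k)},dY\rangle=f_k$, where $dS=\sum_k dx_kA^{(k)}$. They imply
$$\mathrm{Tr}(dS\,S^{-1}dS\,Y)=\mathrm{Tr}(dS\,S^{-1}P)-\langle dx,f\rangle.$$
The left side is at least $\|dx\|^2/\kappa$. This bounds $dx$, and then $dY$, by $\mathrm{poly}(\kappa)$ times the norm of $(P,f)$. So both condition numbers in the running time of [KP18] are constant along these paths.

Last, our results concern readout and iteration counts, and we make no claim about the factors $\mu$ and $\xi^{-2}$. The hard instances have real entries and $\nu_1=1-o(1)$, so the cost is incurred while the gap barely moves. Methods that use wider neighborhoods, such as the entrywise one of [CLS19], may stray to Frobenius distance about $\sqrt n$. Theorem 1.3 does not constrain them. It does show that, for unbounded $\kappa$, saving a factor $n^{\alpha}$ in readout for a fixed $\alpha\in(0,1/2)$ requires straying to distance $n^{\alpha-o(1)}$.
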